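\documentclass[aps,pre,reprint,groupedaddress]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Selection on memory can suppress limit cycles in zero sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Agents who play rock-scissors-paper by best replying to their last $m$ opponents generate limit cycles when $m$ is large. Simulations with two memory lengths suggest that selection holds such a population near the onset of cycling. We study an infinite population containing every memory length up to $M$, with replicator dynamics acting on the lengths. Suppose that the game is zero sum, that no winning payoff exceeds the sum of the other two, that learning is slow, and that selection is no faster than learning. We prove that on every trajectory the long run mean square distance of current play from Nash equilibrium is $O(M^{-1/2})$, and that it vanishes if memory is unbounded. If, in addition, two payoffs are equal and the third is larger, then for large finite $M$ every rest point is unstable. Selection therefore makes the oscillations small in mean square while leaving the population no stable state of rest. When the weight given to the latest observation also evolves, and both traits are unbounded, the mean square distance vanishes in every symmetric zero sum game with a unique equilibrium, at all rates of learning and selection.
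\end{abstract}

\maketitle

\section{Introduction}

``Those who cannot remember the past are condemned to repeat it'' \cite{San05}, but in a game with cyclic payoffs it can be those with long memories who go round in circles. The oldest model of learning from memory is ``fictitious play'' \cite{Bro51}, where each agent best replies to everything it has seen. In zero sum games the time average of play then approaches equilibrium \cite{Rob51}. Current play need not, and recurrent motion is also typical of many more elaborate rules \cite{Mer18}. Agents who use only a finite sample of opponents \cite{Oya15} face two further difficulties. A small sample is noisy, so the population may settle away from equilibrium. A large sample takes time to collect, so it is out of date.

Burridge \cite{Bur15} studied this conflict in rock-scissors-paper, with agents who recall their last $m$ interactions. A long memory is an advantage while play is stationary, but beyond a critical length it creates a limit cycle, from which short memory agents profit. In simulations where two memory lengths competed, the long memory agents spread until oscillations began, and Burridge proposed that the bifurcation point is a self organized state. Burridge, Gao and Mao found the same behaviour in a resource sharing game \cite{BGM15}, and a similar reversal of advantage in the Hawk Dove game \cite{BGM17}. Evolution of memory toward a critical state has also been seen in minority games \cite{Li00}, and selection among forecasting rules is a known source of market instability \cite{Bro97}. The analysis in \cite{Bur15} concerns the linear stability of a single memory length. It leaves open what the coupled process of learning and selection does in the long run.

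In this paper we address that question for an infinite population in which all memory lengths up to $M$ compete under replicator dynamics. We first take zero sum rock-scissors-paper games in which no winning payoff exceeds the sum of the other two, with slow learning and selection no faster than learning. We show that selection controls the cycles and the sampling bias together: the long run mean square distance of current play from equilibrium is $O(M^{-1/2})$, whatever the initial state. For a subfamily of these games, which includes the one used for the selection experiment in \cite{Bur15}, we also show that the memories in use grow without bound as $M$ increases, and that for large $M$ no rest point is stable. Small mean square fluctuations with no stable rest point give a rigorous form of the proposed self organization. We then let the weight of the latest observation evolve as well. With both traits unbounded, the mean square distance vanishes in every symmetric zero sum game with a unique equilibrium.

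Our starting point is that replicator dynamics leaves no type with a lasting advantage \cite{Hof09}. To use this we borrow an idea of Schneider and Vodrahalli \cite{Sch24}: although a learner with a fixed window can perform badly, an average over window lengths performs like a learner that is periodically restarted. We combine it with the ``be the leader'' inequality \cite{Kal05}, and with a bound on changes of leader in the spirit of Li and Tewari \cite{Li18}. These tools control only the time average of play. Our main step is to show that particular agents profit from every oscillation the population can make about that average, even though they learn no faster than anyone else. In the rock-scissors-paper games above, a memory of length two is enough. In general games we use extra weight on the latest observation, a device known to help convergence when the players adopt it \cite{Sha05,Laz25}. Here it need only be present in the population.

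\section{Model Definition}

A symmetric game with $n$ strategies has payoff matrix $A$. We write $\Delta$ for the simplex of mixed strategies, $e_i$ for its vertices, $\cT$ for the space of vectors with zero sum, and $\max u$ for the largest component of $u$. The game is zero sum if $A^{\top}=-A$, and $x^*\in\Delta$ is then an equilibrium if $Ax^*\le0$. Our main example is
\begin{equation}
\label{POM}
A=\begin{pmatrix} 0&\alpha&-\gamma\\ -\alpha&0&\beta\\ \gamma&-\beta&0\end{pmatrix},
\end{equation}
where $\alpha,\beta,\gamma>0$ are scaled so that $\alpha+\beta+\gamma=1$. Rock, scissors and paper are numbered $1,2,3$ modulo $3$. The equilibrium is $x^*=(\beta,\gamma,\alpha)$, and $Ax^*=0$.

A sample is a vector $v$ of counts, and $b(v)$ denotes a strategy maximizing $(Av)_i$. In the game (\ref{POM}), if the components of $v$ sum to $m$ then
\begin{equation}
\label{diff}
(Av)_i-(Av)_{i+1}=mx^*_{i+2}-v_{i+2}.
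\end{equation}
We may therefore take $b(v)=i$ when
\begin{equation}
\label{dom}
v_{i+1}\ge mx^*_{i+1}\quad\text{and}\quad v_{i+2}<mx^*_{i+2},
\end{equation}
with $b(mx^*)=1$. In other games ties go to the lowest index.

Let $x(t)\in\Delta$ be the average strategy of the population. An agent meets opponents at the points of a Poisson process of rate one, and a point at time $s$ carries an independent ``mark'', the opponent's move, with law $x(s)$. For a meeting at time $\tau_0=t$, let $\xi_0$ be its mark, and let $\xi_1,\xi_2,\ldots$ be the marks at the earlier times $\tau_1>\tau_2>\cdots$. We put
\begin{equation}
S_L(t):=e_{\xi_1}+\cdots+e_{\xi_L}.
\end{equation}
After each meeting an agent with memory $m$ moves its mixed strategy a fraction $\epsilon\in(0,1]$ of the way toward the best reply to its last $m$ observations. That reply has law
\begin{equation}
\label{Pm}
P_m(t):=\EE\, e_{b(e_{\xi_0}+S_{m-1})}.
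\end{equation}
Let $p_m$ be the fraction of agents with memory $m$, and $y_m$ their average strategy. The dynamics is
\begin{align}
\label{learn}
\dot y_m&=\epsilon(P_m-y_m),\qquad x=\sum_m p_my_m,\\
\label{sel}
\dot p_m&=\eta\,p_m\,(y_m-x)\cdot Ax,
\end{align}
where $\eta>0$ is the rate of selection and $m$ runs over the positive integers up to $M\le\infty$. \emph{Every type is present initially}, in proportions which may be arbitrarily small. The initial strategies and the continuous history of $x$ up to time zero are arbitrary. Changing $x$ by at most $\delta$ on $[0,t]$ changes $P_m(t)$ by $O((1+t)\delta)$, uniformly in $m$, so Picard iteration gives a unique global solution.

Equation (\ref{learn}) is the infinite population form of the learning rule of \cite{Bur15}, without the large $m$ approximation made there. We depart from that model in two ways. Ties are resolved by (\ref{dom}) instead of by skipping the update, which makes no difference if the $x_i^*$ are irrational. Selection acts through (\ref{sel}) on the average payoff of each type, instead of through comparisons between individuals.

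For finite $M$, the law of an agent's last $M-1$ observations obeys a master equation. Adjoining it to (\ref{learn}) and (\ref{sel}) gives a polynomial system of ordinary differential equations, and statements about stability refer to this system.

\section{Results}

We measure departure from equilibrium by
\begin{equation}
\mathcal{E}:=\limsup_{T\to\infty}\frac1T\int_0^T|x(t)-x^*|^2\,dt .
\end{equation}
The distance is taken before averaging, so $\mathcal{E}$ is positive on any cycle, even one centred on $x^*$. If $\mathcal{E}=0$ then the fraction of time spent outside any neighbourhood of $x^*$ tends to zero.

\subsection{Suppression of cycles}

\begin{theorem}
\label{main}
Consider the game (\ref{POM}) with $\alpha,\beta,\gamma\le\frac12$. There are constants $\epsilon_0,C>0$, depending only on the game, such that if $0<\eta\le\epsilon\le\epsilon_0$ and $2\le M\le\infty$ then every solution satisfies
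\begin{equation}
\mathcal{E}\le C\epsilon^{-9/5}M^{-1/2}.
\end{equation}
In particular $\mathcal{E}=0$ when $M=\infty$.
\end{theorem}

The condition on the payoffs says that none exceeds the sum of the other two. It holds for all three games simulated in \cite{Bur15}. There is no restriction on $\epsilon M^2$, the product which governs the onset of cycles in a population with the single memory length $M$.

\subsection{Self organization}

One might suppose that selection achieves this by finding a stable mixture of moderate memories. The next result excludes that explanation for a family of games containing $\alpha:\beta:\gamma=2:1:1$, the case in which selection was simulated in \cite{Bur15}.

\begin{theorem}
\label{soc}
Assume the hypotheses of Theorem \ref{main}, and let $\beta=\gamma<\alpha$.

(a) For every solution and every positive integer $N$,
\begin{multline}
\label{runaway}
\liminf_{T\to\infty}\frac1T\int_0^T\sum_{m>N}p_m\,dt\\
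\ge\alpha-\beta-C\epsilon^{-9/10}N^{1/2}M^{-1/4}.
\end{multline}

(b) There is an $M_0$, depending on the game and on $\epsilon$, such that if $M_0\le M<\infty$ then every rest point is linearly unstable. The states whose trajectories converge have Lebesgue measure zero.
\end{theorem}

Thus, for fixed $\epsilon$, a fixed fraction of the agents on average have memory of order at least $\sqrt M$. For large finite $M$ the system almost never comes to rest, although the mean square size of its fluctuations tends to zero as $M$ grows. This is the sense in which it is critical. We do not claim that $p(t)$ converges to a bifurcation surface, and the bound on $\mathcal{E}$ allows rare large bursts.

\subsection{Other games}

We now allow a simple ``forgetting curve'' to evolve. An agent of type $(K,L)$ counts its latest observation $K$ times and the preceding $L$ observations once each. For this type (\ref{Pm}) becomes
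\begin{equation}
P_{K,L}(t):=\EE\,e_{b(Ke_{\xi_0}+S_L)},
\end{equation}
and (\ref{learn}) and (\ref{sel}) are unchanged. The types with $K=1$ are the agents considered so far.

\begin{theorem}
\label{general}
Let $A$ be a symmetric zero sum game with a unique equilibrium, and let all integer types $(K,L)$ with $K\ge1$ and $L\ge0$ be present initially. Then $\mathcal{E}=0$ for every solution, every $\epsilon\in(0,1]$ and every $\eta>0$.
\end{theorem}

The equilibrium here need not use every strategy. Our method also covers, with much less work, games such as Hawk Dove in which $h\cdot Ah<0$ for all nonzero $h\in\cT$. These ``strictly stable'' games have a unique symmetric equilibrium $x^*$.

\begin{theorem}
\label{strict}
In a strictly stable game, with all ordinary memory lengths up to $M\le\infty$ present initially, every solution satisfies $\mathcal{E}\le C\epsilon^{-1}M^{-1/2}$, for all $\epsilon\in(0,1]$ and $\eta>0$.
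\end{theorem}

\section{Theory}

Throughout, $c$ and $C$ are positive constants which may change from line to line. Unless we say otherwise they depend only on the game.

\subsection{Time averages}

Fix a solution and a sequence $T_k\to\infty$. For bounded $f$, let $\la f\ra$ be the limit of $T_k^{-1}\int_0^{T_k}f\,dt$ along a fixed free ultrafilter, and put $\|f\|=\la|f|^2\ra^{1/2}$. Since the sequence is arbitrary, bounds on $\la f\ra$ give bounds on the upper and lower limits of the time average.

The average is linear and positive, and it vanishes on derivatives of bounded Lipschitz functions, so we may integrate by parts. It is also invariant under random shifts. If $h$ is bounded and the law of $\sigma$ does not depend on $t$, then
\begin{equation}
\label{shift}
\la\EE\,h(t+s(\sigma),\sigma)\ra=\la\EE\,h(t,\sigma)\ra ,
\end{equation}
because the averages over $[0,T]$ differ by at most $2\sup|h|\,\EE\min(1,|s|/T)$. In particular, convolution with a probability measure preserves $\la f\ra$ and does not increase $\|f\|$.

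We write $D=\epsilon^{-1}d/dt$ and define
\begin{equation}
\tilde x(t):=\int_0^\infty\epsilon e^{-\epsilon s}x(t+s)\,ds,
\end{equation}
together with the deviations $z=x-x^*$ and $Z=\tilde x-x^*$. Then $z=Z-DZ$, so
\begin{equation}
\label{norms}
\|z\|^2=\|Z\|^2+\|DZ\|^2=\la(z+Dz)\cdot Z\ra .
\end{equation}
A decision taken now goes on influencing an agent's strategy for a time of order $1/\epsilon$. In effect it is played against $\tilde x$, as the first lemma shows.

\begin{lemma}
\label{payoff}
The average payoff $w_m:=\la y_m\cdot Ax\ra$ satisfies
\begin{equation}
w_m=\la P_m\cdot A\tilde x\ra\le\la x\cdot Ax\ra .
\end{equation}
In a zero sum game $w_m\le0$. The same holds for the types $(K,L)$.
\end{lemma}

\begin{proof}
The equality follows from $D(y_m\cdot A\tilde x)=P_m\cdot A\tilde x-y_m\cdot Ax$. The inequality follows from
\[
\eta\int_0^T(y_m-x)\cdot Ax\,dt=\ln\frac{p_m(T)}{p_m(0)}\le-\ln p_m(0).\qedhere
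\]
\end{proof}

\subsection{A sum over memory lengths}

\begin{lemma}
\label{sum}
For any matrix $A$ and any finite $L\le M$,
\begin{equation}
\label{sumrule}
\la\EE\max AS_L\ra\le\sum_{m=1}^Lw_m+C\epsilon^{-1}\sqrt L .
\end{equation}
The left side is at least $L\max A\la x\ra$.
\end{lemma}

\begin{proof}
The last assertion follows from convexity and (\ref{shift}). For the first, let $\zeta_1$ be a mark at time $t$ and let $\zeta_2,\zeta_3,\ldots$ be the marks which follow it. Put $V_m=e_{\zeta_1}+\cdots+e_{\zeta_m}$ and $b_m=b(V_m)$. Let $G$ be an independent variable with $\PP(G=g)=\epsilon(1-\epsilon)^{g-1}$ for $g\ge1$.

The $G$th point after $t$ arrives after an exponential time of rate $\epsilon$, so its mark has law $\tilde x(t)$. Hence $P_m\cdot A\tilde x$ is the expected payoff of the best reply to $m$ consecutive marks against the $G$th mark after them, when the last of the $m$ occurs at time $t$. By (\ref{shift}), applied to the gaps between points, we may place the first of them at time $t$ instead. Writing $A(i,j)=A_{ij}$, we obtain
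\[
w_m=\la\EE\,A(b_m,\zeta_{m+G})\ra .
\]
In the same way $\la\EE\max AS_L\ra=\la\EE\max AV_L\ra$.

Since $\max AV_m-\max AV_{m-1}\le A(b_m,\zeta_m)$, we have
\[
\max AV_L\le\sum_{m=1}^LA(b_m,\zeta_m).
\]
Let $a=\max|A_{ij}|$, and let $\nu$ be the number of $m<L$ for which $b_m\ne b_{m+1}$. Increasing $g$ by one changes $\sum_{m\le L}A(b_m,\zeta_{m+g})$ by at most $2a(1+\nu)$, because terms cancel except at the two ends and at these switches. Thus
\[
\max AV_L\le\sum_{m=1}^LA(b_m,\zeta_{m+G})+2aG(1+\nu).
\]
As $\EE G=1/\epsilon$, it remains to prove $\EE\nu\le C\sqrt L$, uniformly in $t$.

Fix $i\ne j$ and call a mark $l$ active if $A_{il}\ne A_{jl}$. Let $X(s)$ be the sum of $A_{il}-A_{jl}$ over the marks in $[t,t+s]$, and let $\Lambda(s)\le s$ be the expected number of active marks in $(t,t+s]$. Under either of our rules for ties, a switch from $i$ to $j$ requires an active mark to arrive while $|X|\le2a$. The counts of the different marks in $(t,t+s]$ are independent Poisson variables, and one of the active counts has mean at least $\Lambda/n$. Given the others, only a bounded number of its values make $|X|\le2a$. Each has probability at most $(n/\Lambda)^{1/2}$. The expected number of switches from $i$ to $j$ before time $t+2L$ is therefore at most
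\[
\int_0^{2L}C\Lambda(s)^{-1/2}\,d\Lambda(s)\le C\sqrt L .
\]
By Chebyshev's inequality, $\zeta_L$ arrives after $t+2L$ with probability at most $1/L$. Since $\nu\le L$, summing over pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strict}]
Let $\bar x=\la x\ra$. Strict stability gives $\la x\cdot Ax\ra\le\bar x\cdot A\bar x-c\|x-\bar x\|^2$. Since $(x^*-\bar x)\cdot Ax^*\ge0$, it also gives
\[
\max A\bar x-\bar x\cdot A\bar x\ge(x^*-\bar x)\cdot A\bar x\ge c|\bar x-x^*|^2 .
\]
Lemmas \ref{payoff} and \ref{sum} now show that $\|z\|^2=\|x-\bar x\|^2+|\bar x-x^*|^2$ is at most $C\epsilon^{-1}L^{-1/2}$ for every finite $L\le M$.
\end{proof}

In a zero sum game with a unique equilibrium, $\max Av$ is a convex piecewise linear function on $\Delta$ which is zero at $x^*$ and positive elsewhere. Hence
\begin{equation}
\label{sharp}
\max Av\ge c|v-x^*|\qquad(v\in\Delta),
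\end{equation}
and Lemmas \ref{payoff} and \ref{sum} give
\begin{equation}
\label{mean}
|\la z\ra|\le C\epsilon^{-1}M^{-1/2}.
\end{equation}
This locates the centre of the oscillations but says nothing about their size.

\subsection{How fast the population can oscillate}

In this subsection and the next two, the game is (\ref{POM}) and $\eta\le\epsilon$. From (\ref{learn}) and (\ref{sel}),
\begin{equation}
\label{Dx}
Dx=\sum_mp_mP_m-x+R,
\end{equation}
where $R=(\eta/\epsilon)\sum_mp_m(y_m\cdot Ax)y_m$. Since $Ax=Az$ we have $|R|\le C|z|$ and $\sum_m|Dp_m|\le C|z|$. Since $|y_m\cdot Ax|\le1$ we also have $R\ge-x$, so that componentwise
\begin{equation}
\label{pos}
x+\tfrac12Dx\ge0 .
\end{equation}

Let $P_m^*$ be the value of $P_m$ when $x\equiv x^*$. Given the times $\tau_k$, the marks are independent, and the relative entropy of $x(\tau_k)$ with respect to $x^*$ is at most $C|z(\tau_k)|^2$. Pinsker's inequality gives
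\[
\max_{m\le N}|P_m-P_m^*|^2\le C\sum_{k=0}^{N-1}\EE|z(\tau_k)|^2,
\]
and therefore
\begin{equation}
\label{pinsker}
\Big\|\max_{m\le N}|P_m-P_m^*|\Big\|\le C\sqrt N\,\|z\| .
\end{equation}
So short memories respond weakly to a fluctuation. Long memories may respond strongly, but they do so slowly. Together these facts limit the speed of the population, uniformly in $M$.

\begin{lemma}
\label{speed}
$\|Dz\|\le C\epsilon^{-2/5}\|z\|$.
\end{lemma}

\begin{proof}
For $m\ge3$ write $P_m=\sum_lx_l\phi_{m,l}$, where $\phi_{m,l}=\EE\,e_{b(e_l+S_{m-1})}$. At rate one, $S_{m-1}$ gains a mark with law $x(t)$ and loses $\xi_{m-1}$. Conditioning on the times and on $S_{m-2}$, we find
\[
\dot\phi_{m,l}=\EE\sum_j[z_j(t)-z_j(\tau_{m-1})]\,e_{b(e_l+e_j+S_{m-2})}.
\]
By (\ref{dom}) the best reply does not depend on $j$, and the sum vanishes, unless $|(S_{m-2})_i-mx_i^*|\le2$ for some $i$.

Given $\tau_{m-1}$, the $m-2$ later points are independent and uniform in $(\tau_{m-1},t)$, so each component of $S_{m-2}$ is binomial. The binomial probability of $k$ successes is largest when the success probability is $k/(m-2)$. By Stirling's formula it is at most $Cm^{-1/2}$ if $|k-mx_i^*|\le2$. Writing $g_m(s)=e^{-s}s^{m-2}/(m-2)!$ for the density of $t-\tau_{m-1}$, we conclude that
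\[
|\dot\phi_{m,l}|\le\frac{C}{\sqrt m}\Big(|z(t)|+\int_0^\infty g_m(s)|z(t-s)|\,ds\Big).
\]
Stirling's formula also gives $g_m(s)\le Cm^{-1/2}$ and $s^{3/2}g_m(s)\le Cm$, so $g_m(s)/m\le C(m+s)^{-3/2}$. For $N\ge2$ put $H=\sup_{m>N,\,l}|\dot\phi_{m,l}|$. Jensen's inequality yields
\[
H(t)^2\le\frac CN|z(t)|^2+C\int_0^\infty\frac{|z(t-s)|^2}{(N+s)^{3/2}}\,ds ,
\]
so that $\|H\|\le CN^{-1/4}\|z\|$.

Now split $\sum_mp_mP_m=F+Q$, where
\[
F=\sum_{m\le N}p_m(P_m-P_m^*).
\]
By (\ref{pinsker}), $\|F\|\le C\sqrt N\|z\|$. The remainder $Q$ contains $P_m$ only for $m>N$, so
\[
|DQ|\le C|z|+C|Dz|+\epsilon^{-1}H .
\]
We multiply (\ref{Dx}) by $Dz$, average, and integrate by parts:
\begin{align*}
\|Dz\|^2&=\la Dz\cdot(F+R)\ra-\la z\cdot DQ\ra\\
&\le C\sqrt N\|z\|\|Dz\|+C(1+\epsilon^{-1}N^{-1/4})\|z\|^2 .
\end{align*}
The choice $N=\lceil\epsilon^{-4/5}\rceil+1$ proves the lemma.
\end{proof}

\subsection{Agents who remember two opponents}

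\begin{lemma}
\label{two}
If $\alpha,\beta,\gamma\le\frac12$ then
\begin{equation}
w_2\ge c\|Z\|^2-\epsilon\|z\|^2-C|\la z\ra| .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{dom}), $b(2e_j)=j-1$ and $b(e_j+e_{j+1})=j$. This is where the condition on the payoffs is used. Define the symmetric bilinear map
\[
B(v,v')=\sum_{j,l}v_jv'_l\,e_{b(e_j+e_l)} .
\]
For $h\in\cT$ we have $B(e_j,h)=h_{j+1}(e_j-e_{j-1})$. For $h'\in\cT$, equation (\ref{diff}) gives $(e_j-e_{j-1})\cdot Ah'=h'_{j+1}$. Thus
\begin{equation}
B(v,h)\cdot Ah'=\sum_jv_jh_{j+1}h'_{j+1}=:[h,h']_v .
\end{equation}
This form is symmetric in $h$ and $h'$, and positive semidefinite when $v\ge0$.

Let $x^-(t)=\int_0^\infty e^{-s}x(t-s)\,ds$ be the law of $\xi_1$, and let $z^-=x^--x^*$. Then $P_2=B(x^-,x)$ and $A\tilde x=AZ$, so
\begin{equation}
\label{three}
P_2\cdot A\tilde x=P_2^*\cdot AZ+[z^-,Z]_{x^*}+[z,Z]_{x^-}.
\end{equation}
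The average of the first term is at least $-C|\la z\ra|$. In the second we substitute $z^-=Z-DZ-\epsilon Dz^-$ and integrate by parts:
\begin{align*}
\la[z^-,Z]_{x^*}\ra&=\la[Z,Z]_{x^*}\ra+\epsilon\la[z^-,DZ]_{x^*}\ra\\
&\ge c\|Z\|^2-\epsilon\|z\|^2 .
\end{align*}
Here we used $\|z^-\|\le\|z\|$ and (\ref{norms}). In the third we substitute $z=Z-DZ$ and integrate by parts again:
\[
\la[z,Z]_{x^-}\ra=\la[Z,Z]_f\ra,\qquad f:=x^-+\tfrac12Dx^- .
\]
Now $\dot f=x+\frac12Dx-f$, so by (\ref{pos}) the negative part of $f$ decays exponentially. The third term of (\ref{three}) therefore has nonnegative average.
\end{proof}

No expansion in the amplitude has been made, so the lemma applies to oscillations of any size and shape.

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{norms}) and Lemma \ref{speed}, $\|z\|\le C\epsilon^{-2/5}\|Z\|$. Since $w_2\le0$, Lemma \ref{two} gives
\[
(c\epsilon^{4/5}-\epsilon)\|z\|^2\le C|\la z\ra| .
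\]
For small $\epsilon$ the bracket is at least $c\epsilon^{4/5}/2$, and (\ref{mean}) completes the proof.
\end{proof}

\subsection{Growth of memory}

When $\beta=\gamma<\alpha$, paper has equilibrium weight $\alpha>\frac13$. Agents of every memory length play it too rarely against an equilibrium population.

\begin{lemma}
\label{bias}
If $\beta=\gamma<\alpha$ then $(P_m^*)_3\le\frac13$ for every $m$.
\end{lemma}

\begin{proof}
Draw a sample $v$ of size $m$ from $x^*$. Tag each observation of paper independently with probability $\beta/\alpha$, and let $v_0$ count the tags. Then $v_0,v_1,v_2$ are exchangeable. The events $\{v_1\ge m\beta>v_2\}$, $\{v_2\ge m\beta>v_0\}$ and $\{v_0\ge m\beta>v_1\}$ are disjoint and equally likely, and the first is the event $b(v)=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{soc}(a)]
Let $q=\sum_{m>N}p_m$. By Lemma \ref{bias},
\[
x_3\le q+\tfrac13(1-q)+\max_{m\le N}|y_m-P_m^*| .
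\]
Apart from a decaying term, $y_m$ is a moving average of $P_m$, with the same kernel for all $m$. Hence (\ref{pinsker}) gives $\alpha\le\frac13+\frac23\la q\ra+C\sqrt N\|z\|$. Since $(3\alpha-1)/2=\alpha-\beta$, the result follows from Theorem \ref{main}.
\end{proof}

\subsection{Large samples}
\label{large}

The remaining proofs use a Gaussian approximation, which we set up for any zero sum game with a unique equilibrium. Let $I$ be the support of $x^*$, so that $(Ax^*)_I=0$, and suppose $|I|>1$. Tucker's theorem \cite{Tuc56} states that an antisymmetric matrix has an equilibrium $v$ with $v-Av>0$. By uniqueness,
\begin{equation}
\label{strictcomp}
(Ax^*)_j<0\qquad(j\notin I).
\end{equation}
If $h\in\cT$ is supported on $I$ and $(Ah)_I=0$, then $x^*+\delta h$ is an equilibrium for small $\delta$, so $h=0$. Counting dimensions, $h\mapsto(Ah)_I$ maps the vectors of $\cT$ supported on $I$ bijectively onto
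\[
\Pi:=\{U\in\mathbb{R}^I:x^*\cdot U=0\}.
\]
Let $\chi$ be a centred Gaussian vector with covariance $\mathrm{diag}(x^*)-x^*x^{*\top}$. Then $\Gamma=(A\chi)_I$ has a positive density on $\Pi$. We define
\begin{equation}
\Phi(U):=\EE\max(U+\Gamma),\qquad U\in\mathbb{R}^I,
\end{equation}
so that $\nabla\Phi(U)$ is the law of the maximizing index.

We have $\Phi(U+s\one)=\Phi(U)+s$, and on $\Pi$ the function $\Phi$ is a Gaussian smoothing of a Lipschitz convex function. It is therefore smooth and convex, with bounded derivatives of each positive order. Its Hessian $\nabla^2\Phi$ is positive definite on $\Pi$. Otherwise $\max$ would be affine along every line in some direction in $\Pi$, whereas it is zero at the origin and positive on the rest of $\Pi$.

\subsection{Linear stability analysis}

We now prove Theorem \ref{soc}(b). At a rest point $x$ is constant and $y_m=P_m$. Writing $u=Ax$, the payoff $w_m=P_m\cdot u$ is zero for every resident type, meaning every $m$ with $p_m>0$. If some $w_m>0$, then $\eta w_m$ is a positive eigenvalue of the linearization. It is therefore enough to take a sequence of rest points with $M\to\infty$, $\eta\le\epsilon$ and
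\begin{equation}
\label{noinv}
w_m\le0\quad\text{for all }m\le M,
\end{equation}
and show that they are unstable along a subsequence.

\emph{Location of the rest point.} The best reply to a sample of size $M$ earns at least $\max u-CM^{-1/2}$. So (\ref{noinv}) and (\ref{sharp}) give $|x-x^*|+|u|\le CM^{-1/2}$. The multivariate Berry--Esseen theorem \cite{Ben03} bounds by $O(m^{-1/2})$ the error in the Gaussian approximation to the probability of any convex set, for a sum of $m$ independent copies of a bounded vector whose covariance is bounded below. Replacing $x$ by $x^*$ in the covariance costs a further $O(M^{-1/2})$. Hence, uniformly for $m\le M$,
\begin{equation}
\label{BE}
P_m=\nabla\Phi(\sqrt m\,u)+O(m^{-1/2}).
\end{equation}

Since $\Phi\ge\max$, it has a unique minimizer $U^*$ on $\Pi$, and $\nabla\Phi(U^*)=x^*$. The covariance of $\Gamma$ is $\alpha\beta\gamma[\mathrm{diag}(1/x_i^*)-\one\one^\top]$, which is unchanged by exchanging indices $1$ and $2$. Thus $U^*=\theta(e_3-\alpha\one)$ for some $\theta$. Lemma \ref{bias} gives $\nabla\Phi(0)_3\le\frac13<\alpha$, so $\theta>0$. The same lemma then gives
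\begin{equation}
\label{bad}
P_m^*\cdot U^*\le-\theta(\alpha-\tfrac13)<0\quad\text{for all }m .
\end{equation}

\emph{All residents have memory close to $M$.} Choose a resident $m$ at each rest point. Along a subsequence on which $m$ is constant, $P_m\cdot U^*$ has a negative limit by (\ref{bad}). Along one on which $m\to\infty$ and $\sqrt m\,u\to V\in\Pi$, we have $P_m\to\nabla\Phi(V)$ and $\nabla\Phi(V)\cdot V=0$. Strict convexity then gives
\[
-\nabla\Phi(V)\cdot U^*=(\nabla\Phi(V)-x^*)\cdot(V-U^*)\ge0,
\]
with equality only if $V=U^*$.

Let $m_0$ be the resident which maximizes $P_m\cdot U^*$. This maximum is at least $x\cdot U^*$, which tends to zero. By the preceding paragraph $m_0\to\infty$ and $U_0:=\sqrt{m_0}\,u\to U^*\ne0$. In particular $M\le Cm_0$. The function $\psi(s)=\nabla\Phi(sU_0)\cdot U_0$ satisfies $\psi'\ge c$ on $[0,\sqrt{M/m_0}]$, and by (\ref{BE}),
\[
\sqrt{m_0}\,w_m=\psi(\sqrt{m/m_0})+O(m^{-1/2}).
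\]
Taking $m=m_0$ gives $\psi(1)=O(M^{-1/2})$. Taking $m=M$ and using (\ref{noinv}) gives $M-m_0\le C\sqrt M$. For any resident we obtain $|\sqrt{m/m_0}-1|\le Cm^{-1/2}$, so either $m$ is bounded or $M-m\le C\sqrt M$. Bounded $m$ is impossible for large $M$, because then $P_m\cdot U_0<0$ by (\ref{bad}). Every resident therefore satisfies
\begin{equation}
\label{res}
m=M-d_m\sqrt M,\qquad 0\le d_m\le C .
\end{equation}
By (\ref{BE}), the resident strategies $y_m$ are all within $O(M^{-1/2})$ of $\nabla\Phi(U_0)$. Since $x$ is their average,
\begin{equation}
\label{close}
|y_m-x|+|y_m-x^*|\le CM^{-1/2}.
\end{equation}
We pass to a subsequence along which $\sum_mp_md_m\to d$.

\emph{The characteristic equation.} Let $J_m:\cT\to\cT$ be the derivative of $P_m$ with respect to a constant $x$. If $v$ is a multinomial sample of size $m$ from $x$, then
\[
J_mh=\EE\Big[e_{b(v)}\sum_j\frac{h_j(v_j-mx_j)}{x_j}\Big].
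\]
After division by $\sqrt M$ the integrand is bounded in mean square. The central limit theorem, and the corresponding identity for a shift of $\chi$, give
\[
M^{-1/2}J_m\to J:=\nabla^2\Phi(U^*)A,
\]
uniformly over residents. On the plane $\cT$, the map $J$ is a positive definite map composed with a nonzero antisymmetric one. Its eigenvalues are therefore $\pm i\omega$ with $\omega>0$.

We seek perturbations proportional to $e^{\lambda t}$, with $\delta x=h$ and with $\delta p_m=0$ for nonresidents. Since $\EE\,e^{\lambda(\tau_k-t)}=(1+\lambda)^{-k}$, the linearized equations are
\begin{align}
\label{lin1}
\delta y_m&=\frac{\epsilon}{\epsilon+\lambda}G_m(\lambda)J_mh,\\
\label{lin2}
\lambda\,\delta p_m&=\eta p_m(\delta y_m\cdot u+y_m\cdot Ah),\\
\label{lin3}
h&=\sum_mp_m\delta y_m+\sum_m\delta p_m(y_m-x),
\end{align}
where
\[
G_m(\lambda)=\frac{1-(1+\lambda)^{-m}}{m[1-(1+\lambda)^{-1}]} .
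\]
For $\lambda\ne0$ these equations imply the constraint $\sum_m\delta p_m=0$. Indeed $(y_m-x)\cdot u=0$ for residents, so summing (\ref{lin2}) and using (\ref{lin3}) gives $\lambda\sum_m\delta p_m=\eta(h\cdot Ax+x\cdot Ah)=0$.

Fix a positive integer $k$ and set
\[
1+\lambda=\exp\Big[\frac{2\pi ik}{M}\Big(1+\frac{\rho}{\sqrt M}\Big)\Big],
\]
with $\rho$ in the closed disc of radius $1/(2\omega)$ about $d-i/\omega$. By (\ref{res}), $\sqrt M\,G_m=\rho-d_m+o(1)$ uniformly over residents and over the disc. The first sum in (\ref{lin3}) therefore tends to $(\rho-d)Jh$. By (\ref{close}) and $x^*\cdot Ah=0$, for large $M$ the second sum has size at most
\[
\frac{C|h|}{M|\lambda|}\le\frac{C|h|}{k},
\]
with $C$ independent of $k$. So the determinant of (\ref{lin3}), as a system for $h$, is an analytic function of $\rho$ equal to
\[
1+\omega^2(\rho-d)^2+O(1/k)+o(1).
\]
We choose $k$ large, and then $M$ large. By Rouch\'e's theorem the determinant has a zero in the disc. There $\operatorname{Im}\rho\le-1/(2\omega)$, and
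\[
\operatorname{Re}\lambda=-2\pi k(\operatorname{Im}\rho)M^{-3/2}+O(M^{-2})>0 .
\]
Thus a rest point which resists invasion has a growing oscillation.

Finally, the centre-stable manifold theorem \cite{Shu87} shows that the states whose forward orbits stay near a linearly unstable rest point lie in a submanifold of positive codimension. Countably many such neighbourhoods cover the rest points, and preimages of null sets under the flow at integer times are null. This proves Theorem \ref{soc}(b). \qed

\subsection{General zero sum games}

We now prove Theorem \ref{general}. Constants in this subsection may depend on $\epsilon$ and $\eta$. The idea is that a long sample acts as noise, against which a heavily weighted latest observation produces an almost linear response.

Let $\bar x_s(t)=s^{-1}\int_{t-s}^tx$ for $s\ge1$. The vector counting the marks in $(t-s,t)$ has mean $s\bar x_s$, and its expected distance from $S_{\lceil s\rceil}$ is at most $\sqrt s+1$. Lemmas \ref{payoff} and \ref{sum}, applied to the types with $K=1$, together with convexity and (\ref{sharp}), give
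\begin{equation}
\label{local}
\la|\bar x_s-x^*|\ra\le Cs^{-1/2}.
\end{equation}
In particular $\la x\ra=x^*$, so $\la x_j\ra=\la\tilde x_j\ra=0$ for $j\notin I$. If $|I|=1$ this proves the theorem. Otherwise we put $Y=(A\tilde x)_I$ and aim to show that $\|Y\|=0$.

Fix $\delta>0$, take $K=\lceil\delta\sqrt L\rceil$, and let $L\to\infty$. Given $\tau_{L+1}=t-s$, the vector $S_L$ is multinomial with probabilities $\bar x_s(t)$. Let $P^{(s)}$ be the resulting conditional value of $P_{K,L}$. The variable $s$ lies in $[L/2,2L]$ with probability tending to one. For fixed $L$, the function $P^{(s)}(t)$ is continuous in $s$ on this interval, uniformly in $t$, so the time average commutes with the integral over $s$. It therefore suffices to estimate $\la P^{(s)}\cdot A\tilde x\ra$ uniformly for such $s$.

Put $U=\sqrt L(A\bar x_s)_I$. Then $|\dot U|\le CL^{-1/2}$, and $\la|U|\ra\le C$ by (\ref{local}). The central limit theorem and (\ref{strictcomp}) give
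\[
P^{(s)}=\sum_jx_j\nabla\Phi\big(U+\delta(Ae_j)_I\big)+o(1),
\]
with zero components outside $I$. For each $r$, the error is uniform over times at which $\sqrt L|\bar x_s-x^*|\le r$. By (\ref{local}) the other times have average frequency at most $C/r$, so the average size of the error tends to zero. Using Taylor's theorem and $(Ax)_I=Y-DY$, we find
\begin{multline}
\label{expand}
\la P^{(s)}\cdot A\tilde x\ra=\la\nabla\Phi(U)\cdot Y\ra\\
+\delta\la(Y-DY)\cdot\nabla^2\Phi(U)Y\ra+O(\delta^2)+o(1).
\end{multline}

In the first term, (\ref{shift}) and the bound on $\dot U$ let us replace $Y$ by its average over the preceding $\ell$ units of time, with an error $O(\ell L^{-1/2})$. By (\ref{local}), that average has mean size $O(\ell^{-1/2})$. Taking $\ell=L^{1/3}$ shows that the first term tends to zero.

In the second term the Hessian is symmetric and has time derivative $O(L^{-1/2})$. Integration by parts therefore removes $DY$, with an error $O(L^{-1/2})$. The vector $Y$ differs from a vector in $\Pi$ by $(x^*\cdot Y)\one$, and $|x^*\cdot Y|=|\tilde x\cdot Ax^*|\le C\sum_{j\notin I}\tilde x_j$ has average zero. Let $c_r>0$ be a lower bound for the Hessian on $\Pi$ at points with $|U|\le r$. Then
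\[
\la Y\cdot\nabla^2\Phi(U)Y\ra\ge c_r\big(\|Y\|^2-C/r\big).
\]
Every type has nonpositive average payoff by Lemma \ref{payoff}. Letting $L\to\infty$ in (\ref{expand}) gives
\[
0\ge\delta c_r\big(\|Y\|^2-C/r\big)-C\delta^2 .
\]
We divide by $\delta$ and let $\delta\to0$, obtaining $\|Y\|^2\le C/r$. Since $r$ is arbitrary, $\|Y\|=0$.

By Sec.~\ref{large}, a vector $Z\in\cT$ is determined linearly by $(AZ)_I=Y$ and by its components outside $I$. Hence $\|Z\|=0$. Since $Dz$ is bounded, (\ref{norms}) gives $\|z\|=0$. \qed

\section{Conclusion}

We have analysed the joint dynamics of learning and selection in an infinite population with a full range of memory lengths. Two kinds of competition act together. The memory lengths collectively exploit any error in the time average of play, and certain agents exploit the oscillations about that average. Because no type can keep an advantage, both must be small. For zero sum rock-scissors-paper games whose payoffs obey the triangle inequality, with slow learning and selection no faster, this bounds the mean square distance from equilibrium by a multiple of $M^{-1/2}$. With unbounded memory and an evolving, unbounded weight on the latest observation, the mean square distance vanishes in all symmetric zero sum games with a unique equilibrium.

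For the asymmetric games of Theorem \ref{soc} and large $M$, the analysis also explains why the population cannot settle. A stationary population resists invasion only if all its members have nearly the longest available memory, and such a population is unstable to oscillations. This is the mechanism proposed in \cite{Bur15}. When all lengths compete, however, it does not keep memory bounded as $M$ grows.

We do not know the best exponent of $M$ in Theorem \ref{main}, or whether equally weighted memories suffice in games that theorem does not cover. We have also not treated finite populations, where a type that becomes rare can be lost.

\end{document}
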